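\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\tr{\operatorname{tr}}
\newcommand\Vlin{V_{\mathrm{lin}}}
\newcommand\cc{\mathsf{c}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\title{The Price of Open-Loop Robustness and the Asymptotic Exactness of Statistical Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust motion planning seeks open-loop controls which keep the covariance of a stochastic system small, and statistical linearization replaces this problem by a deterministic one. We compare the two problems when the weight $\Lambda$ given to robustness tends to infinity, the noise and the horizon being fixed. The systems are control-affine, with unconstrained controls, smooth bounded coefficients, nondegenerate noise and a deterministic initial state. Their control fields are bracket generating and admit a closed path with contracting linearization. If only the covariance is penalized and these last two conditions hold uniformly in space, the two optimal values are asymptotically equivalent and of order $\Lambda^{2/3}$. If the mean must also track a path along which the control fields are independent, both values are equivalent to $C\Lambda^{3/4}$, where $C$ is given by an impulse control problem. The exponent returns to $2/3$ when the path is a point at which redundant actuators can contract the state without moving it. In the first two cases, without drift or terminal penalty, every solution of the linearized problem is asymptotically optimal for the stochastic one, up to a small terminal correction. Finally, we compute the constants for a planar system.
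\end{abstract}

\section{Introduction}

A nonlinear system can be made less sensitive to noise without any measurement, because the choice of a trajectory also determines how errors propagate around it. This effect underlies vibrational control \cite{Meerkov} and the open-loop theory of muscle co-contraction \cite{BJbio}. Following \cite{BJauto}, Leparoux, Bonalli, H\'eriss\'e and Jean \cite{LBHJ} turn it into a planning method. They penalize the covariance in a stochastic open-loop problem, and they replace the true mean and covariance by those of the statistical linearization. They ask in which sense the second problem approximates the first, and whether the method does reduce the covariance. Both questions matter most when the penalty is large.

The related results fall into three groups. The first concerns statistical linearization itself. The error estimate of \cite{LBHJ}, on which the recent work \cite{BJnew} also relies, compares the two models for a given control. It grows exponentially with the $L^1$ norm of that control, which must become large if the covariance is to stay small. Rank conditions for the controllability of the linearized model are given in \cite{BLHJ}. The second group contains the small-noise expansions of optimal values on a fixed horizon, for feedback \cite{Fleming} and open-loop controls \cite{Holland}. These are perturbations of a fixed deterministic optimum, whereas our problem has no limiting control. The third group studies singular limits under feedback: cheap control \cite{KS}, ergodic control with small noise \cite{ABB}, and tracking with small costs \cite{CRT}. For instance, with feedback, the minimum of $\E\int (|u|^2+\Lambda|x|^2)\,dt$ for a noisy integrator is of order $\Lambda^{1/2}$. We know of no corresponding law for open-loop control.

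In this paper, we establish such laws and show that statistical linearization predicts the optimal cost with a relative error tending to zero. The noise is not assumed to be small. We allow a drift and a state-dependent dispersion. We require unconstrained controls entering affinely, coefficients that are bounded with their derivatives, nondegenerate noise and a deterministic initial state. The control fields must be bracket generating and admit a \emph{contracting loop}, that is, a closed path whose linearized flow has norm less than one. As the weight $\Lambda$ tends to infinity, we prove the following.
\begin{itemize}
\item Suppose that only the covariance is penalized and that the conditions on the control fields hold uniformly in space. Then the stochastic and linearized values are of order $\Lambda^{2/3}$, and their ratio tends to one (Theorem~\ref{th:cov}).
\item Suppose that the distance to a reference path $r$ is penalized too, and that the control fields are independent along $r$. Then both values are equivalent to $\Lambda^{3/4}\int \cc(r(t))\,dt$, where $\cc$ is the value of a deterministic impulse control problem (Theorem~\ref{th:track}). The exponent depends neither on the dimension nor on the degree of nonholonomy.
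\item Suppose that the reference is a point, at which redundant actuators can contract the state without moving it. Then both values are equivalent to the same multiple of $\Lambda^{2/3}$ (Theorem~\ref{th:cocon}). Co-contraction thus changes the exponent.
\item In the first two settings, without drift or terminal penalty, every minimizer of the linearized problem is asymptotically optimal for the stochastic problem after a small terminal correction (Theorem~\ref{th:min}). No accuracy constraint needs to be added.
\end{itemize}

The main difficulty is the lower bound for the stochastic problem, which must cover controls for which linearization fails. We restart the process on short windows, and we show that the error on a window is governed by $\int|u|\,|x-r|\,dt$ in the tracking case. The cost bounds this quantity even when $\int|u|\,dt$ diverges. Several of our tools are adapted from elsewhere. The moving frame is a variant of Goh's transformation \cite{Goh}. The confinement of sample paths near a stable trajectory follows \cite{BG}. The reduction of tracking to local time-average problems appears, for feedback, in \cite{CRT}. Cutting and pasting trajectories is classical in infinite-horizon control \cite{Leiz}.

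Section~\ref{se:model} states the two problems, and Section~\ref{se:est} develops the estimates. The four theorems are proved in Section~\ref{se:just}. Section~\ref{se:appl} applies them to a planar system.

\section{Modelling a strong robustness requirement}\label{se:model}

On a fixed interval $[0,T]$, consider the It\^o equation
\begin{equation}\label{eq:sde}
dx_t=f(x_t,u(t))\,dt+g(x_t)\,dW_t,\qquad x_0=x^0\in\R^n,
\end{equation}
where $f(x,u)=f_0(x)+F(x)u$ and $F(x)u=\sum_{i=1}^k u_if_i(x)$. The control $u\in L^2([0,T],\R^k)$ is deterministic. We write $(\bm m,\bm P)$ for the mean and covariance of $x_t$, and $G=gg^\top$. The statistical linearization of \eqref{eq:sde} is
\begin{equation}\label{eq:lin}
\dot m=f(m,u),\qquad \dot P=D_xf(m,u)P+PD_xf(m,u)^\top+G(m),
\end{equation}
with $(m,P)(0)=(x^0,0)$. The next assumption is in force throughout.

\begin{assu}\label{as:1}
The maps $f_0,\dots,f_k$ and $g$ are smooth and bounded, with bounded derivatives of all orders. Moreover $G(x)\succeq\lambda_0I$ for some $\lambda_0>0$ and all $x$.
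\end{assu}

Fix a target $x^f$ and a Lipschitz path $r$ with $r(0)=x^0$ and $r(T)=x^f$. Fix symmetric matrices $Q\succ0$, $Q_f\succeq0$ and $0\preceq S\preceq Q$, and write $|v|_S^2=v^\top Sv$. The cost is
\[
J(u,m,P)=\int_0^T\Big(|u|^2+\Lambda|m-r|_S^2+\Lambda\tr(QP)\Big)dt+\Lambda\tr(Q_fP(T)).
\]

\begin{prob}[Stochastic open-loop planning]\label{pb:sto}
Minimize $J(u,\bm m,\bm P)$ subject to $\bm m(T)=x^f$. The infimum is denoted by $V(\Lambda)$.
\end{prob}

\begin{prob}[Planning by statistical linearization]\label{pb:lin}
Minimize $J(u,m,P)$ subject to $m(T)=x^f$. The infimum is denoted by $\Vlin(\Lambda)$.
\end{prob}

These are Problems 2 and 3 of \cite{LBHJ}, with the running cost $|u|^2+\Lambda|x-r|_S^2$, which may here depend on time, and the covariance weights $\Lambda(Q-S)$ and $\Lambda Q_f$.

We will compare both problems with the \emph{reduced model}, in which the drift is dropped:
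\begin{equation}\label{eq:red}
\dot\xi=F(\xi)u,\qquad \dot\Pi=A\Pi+\Pi A^\top+G(\xi),\qquad A=\sum_iu_iDf_i(\xi).
\end{equation}
A \emph{plan} is a solution $(u,\xi)$ of the first equation on a compact interval, with $u\in L^2$. Unless stated otherwise, $\Pi$ starts from zero. The \emph{reduced cost} of a plan is the integral term of $J$, evaluated at $(u,\xi,\Pi)$ on that interval. Its \emph{length} is $\int|u|$. We write $\Phi(t,s)$ for the transition matrix of $A$, and call its value over the whole interval the \emph{monodromy}. Reparametrizing a plan preserves its length and monodromy, and reversing it inverts the monodromy. A \emph{loop} at $p$ is a plan from $p$ to $p$. It is \emph{contracting} if its monodromy has operator norm less than one.

\begin{assu}[on a set $D\subset\R^n$]\label{as:2}
The following hold.
\begin{enumerate}
\item There are Lie brackets $X_1,\dots,X_N$ of $f_1,\dots,f_k$ and $c>0$ such that $\sum_jX_j(p)X_j(p)^\top\succeq cI$ for all $p\in D$. The $f_i$ count as brackets of length one.
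\item There are $\ell>0$ and $\theta<1$ such that every $p\in D$ has a loop of length at most $\ell$ whose monodromy has norm at most $\theta$.
\end{enumerate}
\end{assu}

We recall the commutator construction from the proof of Chow's theorem, see \cite{Jean}. Let $q$ bound the lengths of the brackets $X_j$. For small $\tau\in\R^N$ there is a control $v_\tau$ on $[0,1]$, continuous in $\tau$ for the $L^2$ norm, with $|v_\tau|\le C|\tau|^{1/q}$, for which the flow of $F(\cdot)v_\tau$ is
\begin{equation}\label{eq:chow}
x\mapsto x+\sum_j\tau_jX_j(x)+O(|\tau|^{1+1/q})\quad\text{in }C^1(\R^n).
\end{equation}
Under the first item of Assumption~\ref{as:2}, Brouwer's theorem then gives $d_0>0$ with the following property. Any $p\in D$ is joined to any $y$ with $|y-p|\le d_0$ by a plan of duration one with $|u|\le C|y-p|^{1/q}$. We call these plans and their reversals \emph{short paths}.

\begin{rem}\label{re:rank}
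Assumption~\ref{as:2} holds if the vectors $(X_j,DX_j+DX_j^\top)$ span the product of $\R^n$ and the symmetric matrices, uniformly on $D$. This is the uniform version of the rank condition of \cite[Proposition 2.14]{BLHJ}. Indeed, \eqref{eq:chow} and Brouwer's theorem then yield loops whose monodromy $M$ satisfies $MM^\top=\theta^2I$, for a fixed $\theta<1$.
\end{rem}

\section{Estimates for statistical linearization under large controls}\label{se:est}

In this section, we first prove an error estimate whose constants do not depend on the total size of the control. We then describe the operations on plans that will be used to compare optimal values. The constants $c,C>0$ may change from line to line.

\subsection{A moving frame and an error estimate}

An \emph{activity} of a plan is either of the functions
\[
\beta=|u|\quad\text{(first kind)},\qquad \beta=|u|\,|\xi-\varrho|+|\dot\varrho|\quad\text{(second kind)}.
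\]
In the second case, $\varrho$ is a Lipschitz path in a fixed compact set on which $F$ has rank $k$.

\begin{lem}\label{le:frame}
Consider a plan of any duration, with activity $\beta$. There is an absolutely continuous family of diffeomorphisms $\Psi_t$, with $\Psi_t^{\pm1}-\mathrm{id}$ bounded in every $C^l$ norm, such that the substitution $x=\Psi_t(z)$ turns $\dot x=F(x)u$ into $\dot z=B(t,z)$ with
\[
\|B(t,\cdot)\|_{C^2}\le C\beta(t).
\]
Consequently,
\begin{equation}\label{eq:factor}
\Phi(t,s)=\Gamma(t)Z(t)Z(s)^{-1}\Gamma(s)^{-1},\qquad\|\dot ZZ^{-1}\|\le C\beta,\qquad\|\Gamma^{\pm1}\|\le C,
\end{equation}
and $\|\Phi(t,s)^{\pm1}\|\le C\exp(C\int_s^t\beta)$. For the second kind, we also have $\|\Gamma-I\|\le C|\xi-\varrho|$. All bounds are independent of the plan.
\end{lem}

\begin{proof}
For the first kind, take $\Psi_t=\mathrm{id}$. For the second kind, let $\chi$ be a smooth compactly supported function equal to one near the origin, and let $F^+=(F^\top F)^{-1}F^\top$. Set
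\[
w=\chi(\xi-\varrho)\,F(\varrho)^+(\xi-\varrho).
\]
This function is bounded. Since $F(\varrho)^+F(\xi)=I+O(|\xi-\varrho|)$, it satisfies
\[
|w|\le C|\xi-\varrho|,\qquad |u-\dot w|\le C\beta .
\]
Let $E(w,\cdot)$ be the time-one flow of the field $F(\cdot)w$, and set $\Psi_t=E(w(t),\cdot)$. Then $B=M_1u-M_2\dot w$, where
\[
M_1(w,z)=(D_zE)^{-1}F(E),\qquad M_2(w,z)=(D_zE)^{-1}D_wE .
\]
For bounded $w$, these matrices are bounded with all their derivatives, and both equal $F(z)$ at $w=0$. The bound on $B$ follows by writing $B=(M_1-M_2)u+M_2(u-\dot w)$.

Finally, set $\zeta=\Psi_t^{-1}(\xi)$ and $\Gamma=D\Psi_t(\zeta)$, and let $Z$ solve $\dot Z=D_zB(t,\zeta)Z$ starting from the identity. The chain rule gives \eqref{eq:factor}, and $\|\Gamma-I\|\le C|w|$.
\end{proof}

We say that a plan of duration at most $T$ is \emph{$K$-tame at scale $\eps$} if two conditions hold: one of its activities has integral at most $K$ on every interval of length at most $\eps$, and $\Pi\preceq K\eps I$ at all times. A family of plans is \emph{tame} if $K$ can be chosen independent of $\eps$.

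\begin{prop}\label{pr:err}
For every $K$ there are $C$ and $\eps_0>0$ with the following property. Take a $K$-tame plan at a scale $\eps\le\eps_0$. Start \eqref{eq:sde} and \eqref{eq:lin} from its initial point, with zero covariance and the same control. Then at all times
\[
|\bm m-\xi|+|m-\xi|\le C\eps^{4/5},\qquad\|\bm P-\Pi\|+\|P-\Pi\|\le C\eps^{13/10}.
\]
\end{prop}

\begin{proof}
Take the initial time to be zero. We first show that the plan is exponentially stable. Fix $t$ and a vector $v$, and set $\psi(s)=\Phi(t,s)^\top v$. Then
\[
\frac{d}{ds}\,\psi^\top\Pi\psi=\psi^\top G(\xi)\psi\ge\frac{\lambda_0}{K\eps}\,\psi^\top\Pi\psi .
\]
By Lemma~\ref{le:frame}, $\Phi^{\pm1}$ is bounded on intervals of length $\eps$. Hence $\Pi(s)\succeq c\eps I$ for $s\ge\eps$. Together these facts give $\|\Phi(t,s)\|\le Ce^{-c(t-s)/\eps}$ for all $s\le t$. The same bound holds for $Z(t)Z(s)^{-1}$, so that
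\begin{equation}\label{eq:kernel}
\int_0^t\|Z(t)Z(s)^{-1}\|\,\big(\eps^{-1}+\beta(s)\big)\,ds\le C .
\end{equation}

By It\^o's formula, $z_t=\Psi_t^{-1}(x_t)$ satisfies $dz=(B+\tilde f)\,dt+\tilde g\,dW$. Here $\tilde f$ is bounded, and $\tilde g=(D\Psi_t)^{-1}g(\Psi_t)$ is bounded and Lipschitz in $z$. Set
\[
e_t=z_t-\zeta(t),\qquad Y_t=Z(t)\int_0^tZ(s)^{-1}\tilde g(s,z_s)\,dW_s .
\]
Taylor's formula for $B$, variation of constants and \eqref{eq:kernel} yield
\begin{equation}\label{eq:boot}
|e_t-Y_t|\le C\eps+C\sup_{s\le t}|e_s|^2 .
\end{equation}
On $[j\eps,(j+1)\eps]$, the process $Y_t$ is the bounded matrix $Z(t)Z(j\eps)^{-1}$ times a martingale which starts from zero at time zero and has quadratic variation at most $C\eps$. The exponential martingale inequality shows that the event $\Omega=\{\sup|Y|\le\eps^{2/5}\}$ fails with probability at most $C\eps^{-1}\exp(-c\eps^{-1/5})$.

On $\Omega$, inequality \eqref{eq:boot} and continuity in time give $\sup|e|\le2\eps^{2/5}$, and hence $|e_t-Y_t|\le C\eps^{4/5}$. Moreover, all $L^l$ norms of $e_t$ and $Y_t$ with $l<\infty$ are $O(1/\eps)$, because $|B|\le C\beta$ and $\int\beta\le C/\eps$. The complement of $\Omega$ is therefore negligible, and
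\[
\|e_t-Y_t\|_{L^2}+\|e_t\|_{L^4}^2\le C\eps^{4/5}.
\]
Define $Y^0$ like $Y$, with $\zeta(s)$ in place of $z_s$. It\^o's isometry gives $\|Y_t-Y_t^0\|_{L^2}\le C\eps^{1/2+2/5}$. Returning to the original variables, we obtain
\[
\|x_t-\xi(t)-\Gamma(t)Y_t^0\|_{L^2}\le C\eps^{4/5}.
\]
The vector $\Gamma Y^0$ is centered, with covariance $\Pi\preceq K\eps I$. The bounds on $(\bm m,\bm P)$ follow.

For \eqref{eq:lin}, set $\tilde m=\Psi_t^{-1}(m)$. Inequality \eqref{eq:boot} holds for $\tilde m-\zeta$ with $Y=0$, so $|\tilde m-\zeta|\le C\eps$. Let $\tilde P$ and $\tilde\Pi$ be the covariances $P$ and $\Pi$ pulled back by $D\Psi_t(\tilde m)$ and $\Gamma$. They solve Lyapunov equations whose coefficients differ by $O(1+\eps\beta)$ and whose sources differ by $O(\eps)$. By \eqref{eq:kernel},
\[
\sup\|\tilde P-\tilde\Pi\|\le C\eps\sup\|\tilde P\|+C\eps^2 .
\]
It follows that $\|P-\Pi\|\le C\eps^2$.
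\end{proof}

\subsection{Cutting and joining plans}

From now until the end of Section~\ref{se:just}, we take $\eps=\Lambda^{-1/3}$ or $\eps=\Lambda^{-1/4}$. Except in the statements of the theorems, we use rescaled variables and keep the same letters. Time and covariances are measured in units of $\eps$, controls in units of $1/\eps$, and costs in units of $\Lambda\eps^2$.

The reduced model is unchanged, the horizon becomes $H=T/\eps$, and $r$ has speed $O(\eps)$. The terminal cost is $\eps^{-1}\tr(Q_fP)$, and the running cost is
\begin{equation}\label{eq:cost}
\int\Big(\kappa|u|^2+\eps^{-1}|m-r|_S^2+\tr(QP)\Big)ds,\qquad
\kappa=\begin{cases}1&\text{if }\eps=\Lambda^{-1/3},\\ \eps&\text{if }\eps=\Lambda^{-1/4}.\end{cases}
\end{equation}
A rescaled cost $H$ corresponds to an original cost $T\Lambda\eps$. Tameness now means that $\Pi$ is bounded and that the activity has bounded integral on unit intervals. Proposition~\ref{pr:err} has the following consequence.
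\begin{itemize}
\item[(E)] For tame plans of duration $L\le H$, the stochastic, linearized and reduced running costs differ by $O(\eps^{3/10}L)$, provided that one of them is $O(L)$.
\end{itemize}

To treat both problems at once, write $y_s=x_s$ for Problem~\ref{pb:sto} and $y_s=m(s)$ for Problem~\ref{pb:lin}. Given a control and an interval $\mathcal I=[a,b]$, let $\mathcal C_{\mathcal I}(y)$ be the running cost on $\mathcal I$ when the corresponding model is restarted at time $a$ from $y$, with zero covariance.

\begin{lem}\label{le:restart}
In either problem, the running cost on $\mathcal I$ is at least $\E\,\mathcal C_{\mathcal I}(y_a)$.
\end{lem}

\begin{proof}
In the original units, $|\bm m-r|_S^2+\tr(Q\bm P)=\E|x-r|_S^2+\tr((Q-S)\bm P)$. Condition on $x_a$, and use the Markov property together with $\bm P\succeq\E\,\mathrm{Cov}(x\mid x_a)$. For Problem~\ref{pb:lin}, use the monotonicity of the Lyapunov equation in its initial value.
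\end{proof}

\begin{lem}\label{le:trim}
Given $K>0$ and $\delta\in(0,1/4)$, there is $\eta>0$ with the following property. Let $R\ge2/\delta$, and consider a plan on $[0,R]$ with $\int(|u|^2+\tr(Q\Pi))\le KR$. Then there are times $a\le\delta R$ and $b\ge(1-\delta)R$ such that
\[
\Pi(a)\succeq\eta I,\qquad\Pi(b)\preceq\eta^{-1}I .
\]
\end{lem}

\begin{proof}
Some interval $[a-1,a]\subset[0,\delta R]$ carries an effort $\int|u|^2\le2K/\delta$. The inverse transition matrices are bounded there, so $G\succeq\lambda_0I$ gives the first inequality. Some $b\ge(1-\delta)R$ satisfies $\tr(Q\Pi(b))\le K/\delta$, which gives the second.
\end{proof}

The number $\eta$ does not depend on $R$. This will allow us to join long pieces at a bounded cost, as follows. Let Assumption~\ref{as:2} hold on $D$, and let $y,y'$ lie within $d_0$ of a point $p\in D$. An \emph{$\eta$-hop} from $y$ to $y'$ consists of a short path to $p$, then $N_\eta$ contracting loops, then a short path to $y'$. It is run with constant $|u|$ in a time $h$. If the initial covariance is $\Pi_0$, the final one has norm at most
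\[
C\theta^{2N_\eta}\|\Pi_0\|+C_\eta h .
\]
We fix $N_\eta$, and then $h_\eta\le1$, so that for $h\le h_\eta$ the hop turns every $\Pi_0\preceq\eta^{-1}I$ into a covariance at most $\eta I$. Its length, and the covariance along it, are then bounded in terms of $\eta$. A \emph{standard hop} corresponds to $\eta_0=(1+\sup\|G\|)^{-1}$. We always take $\eta\le\eta_0$.

The next lemma deals with the terminal constraint and the terminal cost.

\begin{lem}\label{le:land}
Let Assumption~\ref{as:2} hold on $\{x^f\}$. Consider a tame family of plans from $x^0$ to $x^f$ on $[0,H-\sqrt\eps]$, with $\varrho=r$ if the activity is of the second kind. Suppose that their reduced cost $J_{\mathrm{red}}$ is $O(H)$. Then, for each of the two problems, the controls extend to admissible controls of cost at most $J_{\mathrm{red}}+o(H)$.
\end{lem}

\begin{proof}
Choose $n$ brackets forming a basis at $x^f$, and fix an integer $N$. In the first half of the remaining time, run $N$ contracting loops. In the second half, run $v_\tau$ with $|\tau|\le\eps^{2/3}$. The extended plans are tame, uniformly in $\tau$. The added running cost is $O(\eps^{-1/2})=o(H)$, and $\|\Pi(H)\|\le C\theta^{2N}+o(1)$ with $C$ independent of $N$.

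By \eqref{eq:chow} and Proposition~\ref{pr:err}, the final mean in either model is
\[
x^f+\sum_j\tau_jX_j(x^f)+o(\eps^{2/3}).
\]
It depends continuously on $\tau$, so by Brouwer's theorem it equals $x^f$ for some $\tau$. By (E) and Proposition~\ref{pr:err}, the total cost is at most $J_{\mathrm{red}}+(C\theta^{2N}+o(1))H$. We conclude by letting $N$ tend to infinity slowly.
\end{proof}

\section{Justification of statistical linearization at the optimum}\label{se:just}

\subsection{Penalization of the covariance}

We begin with the case in which the mean is free between its endpoints.

\begin{theo}\label{th:cov}
Let $S=0$, let Assumption~\ref{as:1} hold, and let Assumption~\ref{as:2} hold on $\R^n$. Then $c\Lambda^{2/3}\le V(\Lambda)\le C\Lambda^{2/3}$ for some $c,C>0$ and all large $\Lambda$, and
\[
\lim_{\Lambda\to\infty}\frac{V(\Lambda)}{\Vlin(\Lambda)}=1 .
\]
\end{theo}

\begin{proof}
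Take $\eps=\Lambda^{-1/3}$. A \emph{connector} from $y$ to $y'$ consists of an $\eta$-hop at $y$, a chain of standard hops along the segment $[y,y']$, and an $\eta$-hop at $y'$. These hops have durations $h_\eta$ and $h_{\eta_0}$. A connector turns a covariance at most $\eta^{-1}I$ into one at most $\eta I$. Its duration and its reduced cost are at most
\begin{equation}\label{eq:conn}
C_\eta+C|y-y'|,
\end{equation}
where $C$ does not depend on $\eta$.

Stretching time by a factor $\lambda$ divides $\int|u|^2$ by $\lambda$ and multiplies $\int\tr(Q\Pi)$ by $\lambda^2$. Therefore, changing the duration of a plan from $H'$ to $H''$, both in $[H/2,2H]$, multiplies its reduced cost by at most
\begin{equation}\label{eq:stretch}
1+C|H'-H''|/H .
\end{equation}

\emph{Step 1: order of magnitude.} Join $x^0$ to $x^f$ by a connector, repeat standard hops at $x^f$, and rest during the time left over. By Lemma~\ref{le:land}, both rescaled values are $O(H)$. Conversely, consider any control on a unit interval. Either $\int|u|^2\ge1$, or every restarted plan is tame and satisfies $\Pi(s)\succeq csI$ after a time $s$. By (E) and Lemma~\ref{le:restart}, the interval costs at least $c>0$. Thus both values are at least $cH$. This lower bound holds for every $S$.

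\emph{Step 2: choice of a sample path.} Let $u$ be admissible for one of the two problems, with cost $J\le KH$. It suffices to prove that both values are at most $J+o(H)$, uniformly in $u$. Fix a small $\delta$, then a large $R$, and let $\eps\to0$. The constants $C$ below do not depend on $\delta$ or $R$.

Cut $[0,H]$ into windows $\mathcal I_j=[s_j,s_{j+1}]$ of length $R$, the last one possibly shorter. Let $\xi_j$ be the plan on $\mathcal I_j$ which starts from $y_{s_j}$ with control $u$. Set
\[
\mathcal C_j=\mathcal C_{\mathcal I_j}(y_{s_j}),\qquad\Delta=\sum_j|\xi_j(s_{j+1})-y_{s_{j+1}}|+|y_H-x^f| .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\int_{\mathcal T}|u|\le C\sqrt\delta\,H\quad\text{for every set $\mathcal T$ of measure at most $C\delta H$.}
\end{equation}

We claim that $\E\Delta\le C\sqrt\delta H$. If $\int_{\mathcal I_j}|u|^2\le KR/\delta$, then $\xi_j$ is tame, uniformly in its starting point. By Proposition~\ref{pr:err}, the corresponding term of $\Delta$ has expectation $O(\sqrt\eps)$. The other windows have total length at most $\delta H$. Since the coefficients are bounded, \eqref{eq:cs} bounds their contribution by $C\sqrt\delta H$.

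The last term of $\Delta$ vanishes in Problem~\ref{pb:lin}. In Problem~\ref{pb:sto}, there is a time $s\ge(1-\delta)H$ at which $x_s$ has standard deviation at most $C\sqrt{\eps/\delta}$. Also $\|x_H-x_s\|_{L^2}\le C\sqrt\delta H$ by \eqref{eq:cs}. Since $\E x_H=x^f$, the claim follows.

By Lemma~\ref{le:restart}, the variable $\sum_j\mathcal C_j+\delta^{-1/4}\Delta$ has expectation at most $J+C\delta^{1/4}H$. We can therefore fix an outcome for which
\begin{equation}\label{eq:outcome}
\sum_j\mathcal C_j\le J+C\delta^{1/4}H,\qquad\Delta\le C\delta^{1/4}H .
\end{equation}

\emph{Step 3: construction of a tame plan.} Keep the windows of full length with $\mathcal C_j\le KR/\delta$. On each of them, $\xi_j$ is tame and has reduced cost $\mathcal C_j+o(1)$. Lemma~\ref{le:trim} provides a subinterval $[a_j,b_j]$, with a number $\eta$ independent of $R$. Discard everything outside these subintervals.

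The discarded times have measure at most $C\delta H$. Consider the distances between consecutive retained pieces, together with the distance from $x^0$ to the first piece and from the last piece to $x^f$. By \eqref{eq:cs} and \eqref{eq:outcome}, their sum is at most $C\delta^{1/4}H$. Fill these gaps with connectors, of which there are at most $H/R+1$.

Each retained piece is now entered with a covariance at most $\eta I$. The covariance along it is thus no larger than in its own window, and is at most $\eta^{-1}I$ at the exit. The resulting plan is tame. Set $\omega=C\delta^{1/4}+C_\eta/R+o(1)$. By \eqref{eq:conn}, the reduced cost is at most $J+\omega H$, and the duration is within $\omega H$ of $H$.

Stretch this plan to the duration $H-\sqrt\eps$. By \eqref{eq:stretch} and Lemma~\ref{le:land}, both values are at most $J+C\omega H$. Letting $\eps\to0$, then $R\to\infty$, then $\delta\to0$ completes the proof.
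\end{proof}

\begin{rem}
The theorem can fail for a random initial state. Take $f_0=0$, $g=I$, and the control fields $e_i$ and $\sin(x_j)e_i$, which satisfy the condition of Remark~\ref{re:rank}. Let the initial state be $\pm\pi e_1$ with equal probabilities. By periodicity, the true variance of the first coordinate is at least $\pi^2$ for every control, so $V\ge c\Lambda$. In the linearized model, standard hops reduce the initial covariance geometrically, so $\Vlin=O(\Lambda^{2/3})$.
\end{rem}

\subsection{Tracking with independent actuators}

When $S\succ0$, a plan pays for leaving the reference. If the control fields are independent, it cannot reduce the covariance without doing so. The following \emph{impulse model} at a point $p$ describes the compromise.

The covariance grows according to $\dot\Pi=G(p)$. At chosen instants, a loop $\gamma=(u,\xi)$ at $p$, with monodromy $\Phi_\gamma$, is applied instantaneously. Its effect and its price are
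\[
\Pi\mapsto\Phi_\gamma\Pi\Phi_\gamma^\top,\qquad\mathcal A(\gamma)=\int\big(|u|^2+|\xi-p|_S^2\big),
\]
where the integral is taken over the loop's own parameter interval, of arbitrary length.

A \emph{cycle} is a finite sequence of waiting times $h_j\ge0$ and loops $\gamma_j$, such that $h=\sum h_j>0$ and the product of the monodromies has spectral radius less than one. Repeating a cycle gives a unique periodic covariance $\Pi$. We define
\begin{equation}\label{eq:c}
\cc(p)=\inf_{\text{cycles}}\ \frac1h\Big(\sum_j\mathcal A(\gamma_j)+\int_0^h\tr(Q\Pi)\,ds\Big).
\end{equation}
With the convention $\inf\emptyset=\infty$, this number is finite exactly when there is a contracting loop at $p$.

\begin{theo}\label{th:track}
Let $S\succ0$ and let Assumption~\ref{as:1} hold. Suppose that, at every point of $D=r([0,T])$, the vectors $f_1,\dots,f_k$ are linearly independent and their Lie brackets span $\R^n$. Then
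\[
\lim_{\Lambda\to\infty}\frac{V(\Lambda)}{\Lambda^{3/4}}=\lim_{\Lambda\to\infty}\frac{\Vlin(\Lambda)}{\Lambda^{3/4}}=\int_0^T\cc(r(t))\,dt\ \in(0,\infty].
\]
The limit is finite if and only if some point of $D$ has a contracting loop.
\end{theo}

\begin{rem}
If $f_0=0$, a change of time turns these problems into problems with unit weights, noise $\sigma g$ and horizon $T/\sigma^2$, where $\sigma=\Lambda^{-1/4}$. When the limit is finite, the optimal cost per unit time is of order $\sigma$. For an integrator with feedback it is of order $\sigma^2$.
\end{rem}

\begin{proof}
Take $\eps=\Lambda^{-1/4}$. By compactness, the first item of Assumption~\ref{as:2} holds on $D$. For $p\in D$, let $U_R(p)$ be the infimum of $\sum\mathcal A(\gamma_j)+\int_0^R\tr(Q\Pi)$ in the impulse model on $[0,R]$, with $\Pi(0)=0$ and finitely many loops.

\emph{Step 1: the impulse model.} We show that
\begin{equation}\label{eq:UR}
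0<U_1(p)\le\cc(p)\le\liminf_{R\to\infty}U_R(p)/R .
\end{equation}
The price of a loop bounds the integral of its activity of the second kind, with $\varrho=p$. By Lemma~\ref{le:frame}, a concatenation of loops of bounded total price has a bounded monodromy, with bounded inverse. In particular, a total price at most one forces $\Pi(s)\succeq csI$, so $U_1(p)>0$. Cutting a periodic solution into unit intervals gives $\cc(p)\ge U_1(p)$. The same bound on monodromies shows that Lemma~\ref{le:trim} holds in the impulse model, with the total price in place of $\int|u|^2$.

Suppose that $U_R(p)<KR$ for arbitrarily large $R$. Take a strategy of cost less than $KR$, and let $a,b,\eta$ be given by that lemma. Since
\[
\lambda_0\int_0^b\Phi(b,s)\Phi(b,s)^\top ds\preceq\Pi(b)\preceq\eta^{-1}I,
\]
some $\Phi(b,s)$ has norm less than one when $R$ is large. Hence there is a contracting loop at $p$, and we fix one.

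Append enough copies of this loop to the piece $[a,b]$ to bring the covariance below $\frac\eta2I\preceq\frac12\Pi(a)$. Their number does not depend on $R$. The total monodromy $M$ satisfies $M\Pi(a)M^\top\preceq\frac12\Pi(a)$, so we obtain a cycle. By monotonicity, its periodic covariance is at most $\Pi$. Therefore
\[
\cc(p)\le\frac{KR+C_\eta}{(1-2\delta)R}.
\]
Letting $R\to\infty$ and then $\delta\to0$ proves \eqref{eq:UR}.

\emph{Step 2: lower bound on one window.} Fix $R$ and an original time $t\in(0,T)$, and set $p=r(t)$. Let $\mathcal I$ be a window of length $R$ containing $t/\eps$, so that $|r-p|=O(\eps)$ on $\mathcal I$. We claim that, in either problem,
\begin{equation}\label{eq:window}
\liminf_{\eps\to0}\ \inf_{y,u}\ \mathcal C_{\mathcal I}(y)\ge U_R(p).
\end{equation}
We may assume that $\mathcal C_{\mathcal I}(y)\le K$, and we identify $\mathcal I$ with $[0,R]$. Let $\mu$ be the mean of the restarted model, and let $\xi$ be the plan from $y$. By \eqref{eq:cost}, there is $K_1$ independent of $\eps$ such that
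\[
\|u\|_{L^2}\le\sqrt{K/\eps},\qquad\|\mu-p\|_{L^2}\le K_1\sqrt\eps .
\]

Consider the largest initial subinterval on which $\|\xi-p\|_{L^2}\le2K_1\sqrt\eps$. On it we have $\int|u|\,|\xi-p|\le2K_1\sqrt K$, so the plan is tame by Lemma~\ref{le:frame}. Proposition~\ref{pr:err} gives $|\mu-\xi|=O(\eps^{4/5})$ there. The defining inequality is thus strict for small $\eps$, and the subinterval is the whole window. By (E),
\begin{equation}\label{eq:split}
\mathcal C_{\mathcal I}(y)=\int_0^R\big(\eps|u|^2+\eps^{-1}|\xi-p|_S^2\big)ds+\int_0^R\tr(Q\Pi)\,ds+o(1).
\end{equation}

Divide $[0,R]$ into $N$ equal cells. In the $j$th cell choose a time $s_j$ with $|\xi(s_j)-p|^2\le CN\eps$. Join $\xi(s_j)$ to $p$ by a short path. For fixed $N$, its price tends to zero and its monodromy tends to $I$. Stretch the time of the piece $[s_j,s_{j+1}]$ by the factor $1/\eps$, and close this piece with the short paths. This gives loops $\gamma_1,\dots,\gamma_{N-1}$ at $p$. Their total price is at most the first integral in \eqref{eq:split}, plus $o(1)$.

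In the impulse model, apply $\gamma_j$ at the end of the $j$th cell, and call the resulting covariance $\Pi'$. By \eqref{eq:factor}, the transition matrix from cell $j$ to cell $i\ge j$ is $Z(s_i)Z(s_j)^{-1}+o(1)$. On the other hand,
\[
\Pi(s)=\int_0^s\Phi(s,s')G(\xi(s'))\Phi(s,s')^\top ds' .
\]
All the factors in \eqref{eq:factor} are bounded, and $\Gamma^{\pm1}\to I$ and $G(\xi)\to G(p)$ in $L^1$. Moreover $Z^{\pm1}$ have bounded total variation. Replacing them on each cell by their values at $s_j$ therefore makes an error at most $C/N$ in $L^1$, with $C$ independent of $N$ and $\eps$. It follows that
\[
\int_0^R\|\Pi-\Pi'\|\,ds\le C/N+o(1).
\]
Thus $U_R(p)\le\mathcal C_{\mathcal I}(y)+C/N+o(1)$. Since $N$ is arbitrary, \eqref{eq:window} holds.

\emph{Step 3: lower bound on the values.} Cut $[0,H]$ into windows of length $R$. Let $\varphi_{\eps,R}(t)$ be $R^{-1}\inf_{y,u}\mathcal C_{\mathcal I}(y)$ for the window containing $t/\eps$, and zero on an incomplete last window. By Lemma~\ref{le:restart}, each original value, divided by $\Lambda^{3/4}$, is at least $\int_0^T\varphi_{\eps,R}\,dt$. Apply Fatou's lemma as $\eps\to0$, and again as $R\to\infty$. By \eqref{eq:window} and \eqref{eq:UR}, both lower limits are at least $\int_0^T\cc(r(t))\,dt$.

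This integral is well defined because $\cc$ is upper semicontinuous on $D$. Indeed, adding short paths to each loop turns a cycle at $p$ into a cycle at a nearby point $p'$. Its prices, monodromies and periodic covariance converge to the original ones as $p'\to p$. The integral is positive by \eqref{eq:UR}. If no point of $D$ has a contracting loop, it is infinite and the theorem is proved.

\emph{Step 4: upper bound.} Suppose now that some point of $D$ has a contracting loop. Every point of $D$ is joined to that point by a chain of short paths of bounded total length. Conjugating and repeating the loop shows that Assumption~\ref{as:2} holds on $D$. Thus $\cc$ is finite on $D$, and bounded by upper semicontinuity. Given $\delta>0$, we can choose a continuous function $\bar c\ge\cc\circ r$ on $[0,T]$ with $\int\bar c\le\int\cc\circ r+\delta$.

Fix $t_0\in[0,T]$, and take a cycle at $p=r(t_0)$ of average cost less than $\bar c(t_0)+\delta$. On an interval where $|r-p|\le\nu$, repeat the following operations, with $j$ running through the cycle.
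\begin{itemize}
\item Rest with $u=0$ for the time $h_j$.
\item Take a short path to $p$, run $\gamma_j$, and take a short path to the current point of the reference. These three plans are accelerated by the factor $1/\eps$.
\end{itemize}
Write $o_\nu(1)$ for quantities tending to zero as $\nu$ and $\eps$ do. The second operation lasts $O(\eps)$. By \eqref{eq:cost}, its control and mean terms add up to $\mathcal A(\gamma_j)+o_\nu(1)$. During a rest we have $|\xi-r|=O(\eps)$, so the mean term is $O(\eps)$.

Over one cycle, the covariance undergoes an affine map which is within $o_\nu(1)$ of the map of the impulse model. The latter is a strict contraction in a suitable norm. For small $\nu$, the covariance therefore stays bounded, and it differs from the periodic one by $o_\nu(1)$ plus a geometrically decaying term. Hence, on a small enough neighbourhood of $t_0$, the plan is tame and its reduced cost per unit time is at most $\bar c+2\delta$, apart from a bounded transient.

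By compactness, $[0,T]$ has a finite partition into intervals contained in such neighbourhoods. On each interval, perform as many complete cycles as possible and rest for the remaining time. Stop at time $H-\sqrt\eps$, and let the last short path end at $x^f$, which is within $O(\eps)$ of the reference. We obtain a tame plan of reduced cost at most $\eps^{-1}\int_0^T(\bar c+2\delta)\,dt+o(H)$. Lemma~\ref{le:land} and the arbitrariness of $\delta$ give the upper bound.
\end{proof}

\subsection{Redundant actuators}

We now show that independence cannot be dropped from Theorem~\ref{th:track}. Let the reference be a point $p$, and set $\mathcal N=\ker F(p)$. A control with values in $\mathcal N$ leaves $\xi$ at $p$, but it acts on the covariance through $A=\sum u_iDf_i(p)$. This is the mechanism of co-contraction in \cite{BJbio}.

Consider the periodic $\mathcal N$-valued controls whose monodromy has spectral radius less than one. Let $\cc_0(p)$ be the infimum, over these controls, of the average of $|u|^2+\tr(Q\Pi)$ along the periodic solution of \eqref{eq:red}.

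\begin{theo}\label{th:cocon}
Let $S\succ0$, let $r\equiv p$, and let Assumption~\ref{as:1} hold. Suppose that the brackets of $f_1,\dots,f_k$ span $\R^n$ at $p$, and that some $\mathcal N$-valued control is a contracting loop at $p$. Then
\[
\lim_{\Lambda\to\infty}\frac{V(\Lambda)}{\Lambda^{2/3}}=\lim_{\Lambda\to\infty}\frac{\Vlin(\Lambda)}{\Lambda^{2/3}}=T\cc_0(p)\in(0,\infty).
\]
\end{theo}

\begin{proof}
Take $\eps=\Lambda^{-1/3}$. Each periodic control in the definition of $\cc_0(p)$ gives a tame plan with $\xi\equiv p$. Lemma~\ref{le:land} yields the upper bound. Step 1 of the proof of Theorem~\ref{th:cov} then shows that $\cc_0(p)>0$.

Let $U_R^0$ be the infimum of $\int_0^R(|u|^2+\tr(Q\Pi))$ over $\mathcal N$-valued controls, with $\xi\equiv p$. Consider, in either problem, restarted windows of length $R$ whose cost stays bounded as $\eps\to0$. The controls are bounded in $L^2$, so the plans are tame and equicontinuous. By (E) and \eqref{eq:cost}, $\xi\to p$ uniformly. Along a subsequence, the controls converge weakly to some $u_*$, and \eqref{eq:red} gives $F(p)u_*=0$. The matrices $A$ converge weakly in $L^2$, so $\Phi$ and $\Pi$ converge uniformly. By weak lower semicontinuity, the lower limit of the window costs is at least $U_R^0$. Lemma~\ref{le:restart} shows that both rescaled values are at least $(U_R^0/R-o(1))H$.

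Finally, suppose that $U_R^0<KR$ for arbitrarily large $R$. Apply Lemma~\ref{le:trim}, and append to $[a,b]$ an $(\eta/2)$-hop made of the $\mathcal N$-valued contracting loop. As in the proof of \eqref{eq:UR}, we get a stable periodic control of average cost at most $(KR+C_\eta)/((1-2\delta)R)$. Hence $\cc_0(p)\le\liminf_R U_R^0/R$, which gives the lower bound.
\end{proof}

\begin{rem}
For a point reference, the two theorems cover generic systems with $k\ge2$ and $k\ne n+1$. If $2\le k\le n$, independence and the rank condition of Remark~\ref{re:rank} hold at $p$ for an open dense set of jets. To see this, note that their failure is an algebraic condition, and that for $f_1=e_1$ the brackets $\partial_1^{2j}f_2$ can be given arbitrary first-order jets. If $k\ge n+2$, then generically $F(p)$ is onto and two of the matrices $A$ with $u\in\mathcal N$ generate the Lie algebra of all $n\times n$ matrices. Chow's theorem then provides the loop required in Theorem~\ref{th:cocon}.
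\end{rem}

\subsection{Accuracy of the optimal controls}

The previous theorems compare values. In practice one solves Problem~\ref{pb:lin} and applies the resulting control to \eqref{eq:sde}. We now justify this procedure for control-linear systems. For large $\Lambda$, Problem~\ref{pb:lin} is feasible in the settings below, and it has minimizers by weak compactness in $L^2$.

\begin{theo}\label{th:min}
Let $f_0=0$ and $Q_f=0$. Assume either the hypotheses of Theorem~\ref{th:cov}, with $\eps=\Lambda^{-1/3}$, or those of Theorem~\ref{th:track} with a finite limit, with $\eps=\Lambda^{-1/4}$. Let $u_\Lambda$ be any minimizer of Problem~\ref{pb:lin}. Then, as $\Lambda\to\infty$,
\[
\sup_{[0,T]}\|P\|=O(\eps),\qquad\sup_{[0,T]}|\bm m-m|=O(\eps^{4/5}),\qquad\sup_{[0,T]}\|\bm P-P\|=O(\eps^{13/10}),
\]
and $J(u_\Lambda,\bm m,\bm P)/V(\Lambda)\to1$. Moreover, $u_\Lambda$ can be modified on $[T-\eps,T]$ into an admissible control for Problem~\ref{pb:sto} of cost $(1+o(1))V(\Lambda)$.
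\end{theo}

\begin{proof}
Since $f_0=0$, the linearized and reduced models coincide. The point is to show that the cost of a minimizer cannot concentrate.

Divide $[0,H]$ into equal cells of length between one and two. Call a cell \emph{light} if its cost is at most $K_0$, and \emph{heavy} otherwise. The constant $K_0$ will be chosen below. On a light cell the activity has bounded integral, by \eqref{eq:cost}. Here we use the first kind in the setting of Theorem~\ref{th:cov}, and the second kind with $\varrho=r$ in the tracking case. So $\Phi^{\pm1}$ is bounded on the cell, and $\tr(Q\Pi)\le K_0$ at some point of it. There is therefore $\eta=\eta(K_0)$ such that $\Pi\preceq\eta^{-1}I$ on the cell and $\Pi\succeq\eta I$ on its second half. We mark one time in this second half. In the tracking case, we choose it so that $|\xi-r|=O(\sqrt\eps)$.

Consider a maximal run of $L$ heavy cells, of total cost $M>K_0L$. Let $a$ and $b$ be the marked times of the adjacent light cells. If there is no such cell, take $a=0$ or $b=H$. The cost on $[a,b]$ lies between $M$ and $3M$, and
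\[
b-a\le2(L+2)\le6M/K_0 .
\]
We will replace the plan on $[a,b]$ by a plan from $\xi(a)$ to $\xi(b)$ whose final covariance is at most $\eta I$. This does not increase the cost after $b$. The constants $C$ below do not depend on $K_0$.

In the setting of Theorem~\ref{th:cov}, the Cauchy--Schwarz inequality gives $|\xi(b)-\xi(a)|\le CM/\sqrt{K_0}$. We use a connector. By \eqref{eq:conn}, its cost and the change in total duration are at most $C_\eta+CM/\sqrt{K_0}$. Since $M=O(H)$, this is less than $H/2$ if $K_0$ and then $H$ are large. We restore the duration $H$ by stretching. The total cost is $O(H)$, so by \eqref{eq:stretch} this adds at most $C$ times the change in duration.

In the tracking case, we keep the duration unchanged. We begin with an $\eta$-hop to the reference. We then alternate rests of duration at most one with standard hops to the current point of the reference. We end with an $\eta$-hop to $\xi(b)$. Every hop is run in time $\eps$. By \eqref{eq:cost}, the cost is at most $C_\eta+C(b-a)$.

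In both cases, minimality implies
\[
M\le C_\eta+CM/\sqrt{K_0}.
\]
Choose $K_0$ so that $C/\sqrt{K_0}\le1/2$. Then $M\le2C_\eta$, and every cell has a cost bounded independently of $\Lambda$. The bounds obtained for light cells now apply to all cells, so the minimizers form a tame family.

The estimates follow from Proposition~\ref{pr:err}. By (E), the true cost of $u_\Lambda$ is $(1+o(1))\Vlin(\Lambda)$, which equals $(1+o(1))V(\Lambda)$. For the last statement, compress the final unit of time by the factor $1-\sqrt\eps$. The cost and the activity of this piece remain bounded, and Lemma~\ref{le:land} applies.
\end{proof}

\section{Application: holding a planar system at a point}\label{se:appl}

To compute $\cc(p)$ we need a lower bound, which Liouville's formula provides.

\begin{prop}\label{pr:liou}
Suppose that $|\operatorname{div}_x(F(x)u)|\le\alpha(|u|^2+|x-p|_S^2)$ for some $\alpha>0$ and all $x,u$. Then
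\[
\cc(p)\ge\sqrt{2/\alpha}\ \tr\Big(\big(Q^{1/2}G(p)Q^{1/2}\big)^{1/2}\Big).
\]
\end{prop}

\begin{proof}
Every loop at $p$ satisfies $|\log\det\Phi_\gamma|\le\alpha\mathcal A(\gamma)$. Along a cycle, the periodicity of $\log\det\Pi$ gives
\[
\int_0^h\tr(\Pi^{-1}G(p))\,ds=-2\sum_j\log\det\Phi_{\gamma_j}\le2\alpha\sum_j\mathcal A(\gamma_j).
\]
The average cost is thus at least the average of $\tr(Q\Pi)+\tr(\Pi^{-1}G(p))/(2\alpha)$. The product of these two traces is at least the square of the trace norm of $Q^{1/2}G(p)^{1/2}$. The inequality between arithmetic and geometric means concludes the proof.
\end{proof}

Identify states and controls with complex numbers, and consider
\begin{equation}\label{eq:ex}
dz_t=\Big(f_0(z_t)+u+\frac{i\,\bar u\,z_t^2}{2(1+|z_t|^2)}\Big)dt+dW_t .
\end{equation}
Here $W$ is a standard planar Brownian motion, and $f_0$ is any drift allowed by Assumption~\ref{as:1}. We take $r\equiv0$ and $S=Q=I$, so that the running cost is $|u|^2+\Lambda\E|z_t|^2$.

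\begin{prop}\label{pr:ex}
For \eqref{eq:ex}, both $V$ and $\Vlin$ are equivalent to $2\sqrt2\,T\Lambda^{3/4}$. If a third control field $f_3(z)=-z/(1+|z|^2)$ is added, both are equivalent to $3\cdot2^{-2/3}\,T\Lambda^{2/3}$.
\end{prop}

\begin{proof}
Since $F(0)=I$, Theorem~\ref{th:track} applies. We compute
\[
\operatorname{div}(F(z)u)=\operatorname{Re}(i\bar uz)\,\frac{2+|z|^2}{(1+|z|^2)^2},
\]
which has modulus at most $|u|^2+|z|^2$. Proposition~\ref{pr:liou} gives $\cc(0)\ge2\sqrt2$.

Conversely, the circle $\xi(s)=\rho e^{-is}$ is a plan with $u=-i\xi+O(\rho^3)$ and $A=-\rho^2I+O(\rho^4)$. Follow it for a time $\nu/\rho^2$, and close it at the origin with short paths. As $\rho\to0$, the monodromy of this loop tends to $e^{-\nu}I$ and its price tends to $2\nu$. With a waiting time $h$, the average cost of the cycle tends to $2\nu/h+h\coth\nu$. The minimum over $h$ is $2\sqrt{2\nu\coth\nu}$, which tends to $2\sqrt2$ as $\nu\to0$.

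With the third field, $\mathcal N$ is the $u_3$-axis and $A=-u_3I$, so Theorem~\ref{th:cocon} applies. The periodic covariance is $\Pi=vI$, with $\dot v=1-2u_3v$. Denote averages by brackets. Then $\langle u_3\rangle=\langle1/v\rangle/2\ge1/(2\langle v\rangle)$. The average cost is therefore at least
\[
\frac1{4\langle v\rangle^2}+2\langle v\rangle\ge3\cdot2^{-2/3}.
\]
Equality holds for the constant control $u_3=2^{-1/3}$.
\end{proof}

\section{Conclusion and perspectives}

Under the assumptions above, statistical linearization gives the leading term of the optimal cost of open-loop robustness at a fixed noise level. This cost is of order $\Lambda^{2/3}$ when the system can contract without paying for its mean. It is of order $\Lambda^{3/4}$ when independent actuators force it to leave the reference. In the settings of Theorem~\ref{th:min}, the covariance penalty alone keeps the optimal controls in the range where the linearization is accurate.

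Three questions remain open. The first concerns redundant actuators which contract only some directions at rest. If Assumption~\ref{as:2} holds along the reference, Step 1 of Theorem~\ref{th:cov} and Step 4 of Theorem~\ref{th:track} still place both values between multiples of $\Lambda^{2/3}$ and $\Lambda^{3/4}$. We know neither their order nor whether they are equivalent. The second is whether Theorem~\ref{th:min} holds with a drift or a terminal penalty. The third concerns degenerate noise, bounded controls, and systems which need their drift to be controllable. The powered descent problem of \cite{LBHJ} has all three features and is not covered by our results.

\begin{thebibliography}{99}

\bibitem{ABB} A. Arapostathis, A. Biswas and V. S. Borkar. Controlled equilibrium selection in stochastically perturbed dynamics. arXiv:1504.04889.

\bibitem{BG} N. Berglund and B. Gentz. \emph{Noise-Induced Phenomena in Slow-Fast Dynamical Systems}. Springer, 2006.

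\bibitem{BJauto} B. Berret and F. Jean. Efficient computation of optimal open-loop controls for stochastic systems. \emph{Automatica}, 115, 2020.

\bibitem{BJbio} B. Berret and F. Jean. Stochastic optimal open-loop control as a theory of force and impedance planning via muscle co-contraction. \emph{PLoS Computational Biology}, 16, 2020.

\bibitem{BJnew} B. Berret and F. Jean. Stochastic optimal feedforward-feedback control for partially observable sensorimotor systems. arXiv:2603.04994.

\bibitem{BLHJ} R. Bonalli, C. Leparoux, B. H\'eriss\'e and F. Jean. On the accessibility and controllability of statistical linearization for stochastic control: algebraic rank conditions and their genericity. arXiv:2207.10944.

\bibitem{CRT} J. Cai, M. Rosenbaum and P. Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. arXiv:1510.04295.

\bibitem{Fleming} W. H. Fleming. Stochastic control for small noise intensities. \emph{SIAM Journal on Control}, 9, 1971.

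\bibitem{Goh} B. S. Goh. Necessary conditions for singular extremals involving multiple control variables. \emph{SIAM Journal on Control}, 4, 1966.

\bibitem{Holland} C. J. Holland. Small noise open loop control. \emph{SIAM Journal on Control}, 12, 1974.

\bibitem{Jean} F. Jean. \emph{Control of Nonholonomic Systems: from Sub-Riemannian Geometry to Motion Planning}. Springer, 2014.

\bibitem{KS} H. Kwakernaak and R. Sivan. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. \emph{IEEE Transactions on Automatic Control}, 17, 1972.

\bibitem{Leiz} A. Leizarowitz. Infinite horizon autonomous systems with unbounded cost. \emph{Applied Mathematics and Optimization}, 13, 1985.

\bibitem{LBHJ} C. Leparoux, R. Bonalli, B. H\'eriss\'e and F. Jean. Statistical linearization for robust motion planning. arXiv:2303.01288.

\bibitem{Meerkov} S. M. Meerkov. Principle of vibrational control: theory and applications. \emph{IEEE Transactions on Automatic Control}, 25, 1980.

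\end{thebibliography}
\end{document}
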